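# Computationally-Optimal Real-Resource Strategies: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about choosing which solution methods to run, and when to stop, if deliberation has a price and draws on a limited resource. Einav and Fehling state that, for independent and uninterruptible methods, an optimal strategy can be constructed in pseudopolynomial time and the problem is NP-complete. We obtain the algorithm from one induction and NP-hardness from one union bound. We do not prove the remaining assertion, membership in NP, because it is false unless NP = PSPACE. With the step bound written in unary, the problem is PSPACE-complete, and it is NP-complete for success-or-failure methods with fixed resource consumption.

## 1 Introduction

This paper is about choosing which solution methods to run, and when to stop. An agent holds a fallback solution and may run methods, one at a time, in the hope of finding a cheaper one. It pays for every run and for the solution it finally executes, and the runs share a limited resource.

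The main result of Einav and Fehling [3, Theorems 5.2 and 5.3] makes three assertions.

1. *An optimal strategy can be constructed in pseudopolynomial time.* Their development passes through three models and includes a monotonicity lemma, a comparison of "exactly k" with "at most k" steps, and a dummy method. When halting is an option in the recurrence, one induction replaces all of these (Theorem 4.1).
2. *The problem is NP-hard.* Their outline turns a knapsack item of value $v$ into the probability $10^{-v}$. That number is exponentially long, so the reduction is not polynomial. We give a polynomial reduction whose only estimate is the union bound (Lemma 5.1 and Theorem 5.1).
3. *The problem is in NP.* Their outline guesses a method at each step. This describes one history, whereas the expected cost may involve exponentially many. We show that the assertion would imply NP = PSPACE (Theorem 5.2), and we prove it for a restricted class (Theorem 5.1).

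The short proof consists of Theorem 4.1, Lemma 5.1 and Theorem 5.1. Its only outside ingredient is the NP-completeness of Exact Cover. It does not use Theorem 5.2.

Section 2 illustrates the idea and Section 3 fixes the model. Section 4 gives the algorithm and Section 5 the hardness results. Section 6 considers removing the step limit, Section 7 credits earlier work, and Section 8 concludes.

## 2 Motivating Example

A rover has 11 seconds to find a route before it must make a detour that costs 10,000. It has two randomized planners, and either may be rerun. One takes 3 seconds and succeeds with probability 3/10,000. The other takes 5 seconds and succeeds with probability 5/10,000.

On their own, the planners save 3 and 5 in expectation. Two successes are so unlikely that these savings nearly add. The schedule 3, 3, 5 saves about 10.996, while any schedule that leaves a second unused saves at most 10. To deliberate optimally, the rover must therefore write 11 as a sum of running times. With many planners this is a hard problem.

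## 3 Problem Statement

An instance consists of methods $M_1,\dots,M_M$, a fallback solution of cost $A$, a resource limit $\bar r$ and a step bound $K$. A *run* of $M_i$ draws a deliberation cost $G_i$, a resource consumption $R_i$, and the execution cost $X_i$ of a new solution. All these quantities are nonnegative integers. Distributions are finite lists of values with rational probabilities. Numbers are written in binary unless stated otherwise, and methods may be repeated.

**Assumption 1** *All draws are independent, both within a run and between runs.*

The *state* $(c,r)$ records the cost of the best known solution and the remaining resource. It starts at $(A,\bar r)$. In state $(c,r)$ the agent may halt and pay $c$, or run some $M_i$ and pay $G_i$. A run has two possible results:

- If $R_i\le r$, it *completes*, and the state becomes $(\min(c,X_i),\,r-R_i)$.
- If $R_i>r$, it is *interrupted*. Deliberation ends and the agent pays $c$.

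**Definition 3.1** *A strategy chooses each action as a function of everything observed so far. It is $K$-bound if it never starts more than $K$ runs. It is computationally-optimal, or simply optimal, if it has the least expected total cost among $K$-bound strategies.*

A randomized strategy is a mixture of deterministic ones and cannot do better, so we consider only deterministic strategies.

**Definition 3.2** *The decision problem asks, given an instance and a rational $\mathcal C$, whether the optimal expected total cost is below $\mathcal C$.*

## 4 K-bound Strategies with Deliberation Cost and a Limited Resource

### 4.1 Computing an Optimal Strategy

Set $C^0(c,r)=c$. For $k\ge1$ define

$$
C^k(M_i,c,r)=E[G_i]+c\Pr(R_i>r)+\sum_{\rho\le r}\sum_x \Pr(R_i=\rho,\,X_i=x)\,C^{k-1}(\min(c,x),\,r-\rho), \tag{1}
$$

$$
C^k(c,r)=\min\Big\{c,\ \min_i C^k(M_i,c,r)\Big\}. \tag{2}
$$

Formula (1) agrees with formula (6) of [3] whenever the run is certain to complete. As printed, that formula mishandles interruption: for a free method that never fits, it gives 0 instead of $c$.

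**Theorem 4.1** *$C^k(c,r)$ is the least expected total cost of a $k$-bound strategy started in $(c,r)$. It is attained by taking a minimizing option in (2) at every step.*

**Proof:** We use induction on $k$. For $k=0$ the strategy must halt and pay $c$. For $k\ge1$ it either halts and pays $c$, or runs some $M_i$. In the second case, condition on the outcome of that run. If it is interrupted, the remaining payment is $c$. If it completes, later draws are independent of it, so what remains is an arbitrary $(k-1)$-bound strategy started in the new state. By induction this costs at least $C^{k-1}$ of that state, with equality if minimizing options are taken. Hence (1) is the least cost of beginning with $M_i$, and (2) is the least cost overall. ∎

**Strategy 4.1.** Tabulate (2) for $k\le K$, $c\le A$ and $r\le\bar r$. With $k$ steps left in state $(c,r)$, halt if $C^k(c,r)=c$. Otherwise run a method that attains the minimum.

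### 4.2 Numerical Example

Take one method with $G=R=1$ and with $X$ equally likely to be 0 or 4. Let $A=4$ and $\bar r=5$. Then $C^k(0,r)=0$, and for $1\le k\le r$,

$$C^k(4,r)=1+\tfrac12\,C^{k-1}(4,r-1)=2+2^{1-k}.$$

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $C^k(4,5)$ | 4 | 3 | 2.5 | 2.25 | 2.125 | 2.0625 |

The optimal strategy repeats the method until it returns 0 or the steps run out.

### 4.3 Computational Complexity

**Input:** Let $D$ be the largest number of values in a distribution, and let $V=\max\{A,K,\bar r\}$.

**Space:** The table has $O(KV^2)$ entries.

**Time:** An entry requires $M$ sums of $O(D^2)$ terms, so the table takes $O(KMV^2D^2)$ arithmetic operations.

These are the bounds of [3], where each entry is charged $O(\log V)$ bits. Exact entries can be longer. If $\Delta$ is the product of the denominators of the input probabilities, induction shows that $\Delta^kC^k(c,r)$ is an integer between 0 and $\Delta^kA$. An entry therefore needs $O(K\log\Delta+\log V)$ bits, and the algorithm is pseudopolynomial in bit operations as well.

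## 5 K-bound Strategies with a Limited Resource and No Deliberation Cost

Instances like the one in Section 2 are already hard.

**Definition 5.1** *In a lottery instance, each method has $G_i=0$ and a rational value $v_i$ with $0<v_i<A$. A run succeeds ($X_i=0$) with probability $v_i/A$, and otherwise fails ($X_i=A$). The saving of a strategy is $A$ minus its expected total cost.*

**Definition 5.2** *A strategy is blind if its choices depend only on the consumptions it has observed. Its yield $Z$ is the total value of its completed runs.*

Let $s^*$ be the optimal saving, and let $z^*$ be the largest expected yield of a blind $K$-bound strategy.

**Lemma 5.1** *If no yield can exceed $T$, then $z^*-T^2/A\le s^*\le z^*$.*

**Proof:** Nothing matters after a completed run succeeds. So every strategy has the same saving as a blind one, namely the one that acts as if all runs had failed.

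Fix a blind strategy and condition on the consumptions. This fixes the completed runs; let their values be $u_1,\dots,u_l$. Splitting according to the first success, the conditional saving is

$$\sum_{j=1}^l u_j\,\Pr(\text{runs }1,\dots,j-1\text{ fail}).$$

By the union bound, each probability lies between $1-T/A$ and 1. The sum therefore lies between $Z-T^2/A$ and $Z$. Now take expectations and maximize. ∎

### 5.1 Fixed Resource Consumption

Exact Cover asks whether some of the given nonempty sets $F_1,\dots,F_M\subseteq\{0,\dots,n-1\}$ partition $\{0,\dots,n-1\}$. It is NP-complete [5].

**Theorem 5.1** *The decision problem is NP-hard, and so is finding the first action of an optimal strategy. On instances with fixed consumptions, execution costs in $\{0,A\}$ and unary $K$, the decision problem is NP-complete.*

**Proof:** Give element $e$ the weight $(n+1)^n+(n+1)^e$. Let $a_i$ be the total weight of $F_i$, and let $B<(n+1)^{n+1}$ be the total weight of all elements. A list of sets of weight at most $B$ contains at most $n$ elements, counted with repetition, so adding their weights in base $n+1$ produces no carries. Hence the list has weight exactly $B$ if and only if it is a partition.

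Form the lottery instance with

$$R_i=v_i=a_i,\qquad \bar r=B,\qquad K=n,\qquad A=4B^2.$$

A blind strategy is now a fixed list. Thus $z^*=B$ if an exact cover exists, and $z^*\le B-1$ otherwise. Lemma 5.1 with $T=B$ gives $s^*\ge B-\frac14$ in the first case and $s^*\le B-1$ in the second. The threshold $\mathcal C=A-B+\frac12$ separates the cases, and every number has $O(n\log n)$ bits.

For the first action, add a method with consumption $B$ and value $B-\frac12$. It can complete only as the first run, and no other run can then complete. So an optimal strategy begins with it if and only if there is no exact cover.

Finally, on the restricted class, Strategy 4.1 follows a fixed list of at most $K$ methods until one returns 0. This list is an NP certificate, since its expected cost is computed in polynomial time by applying (1) along it. ∎

### 5.2 Uncertain Resource Consumption

We now explain why membership in NP cannot be expected in general.

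A *subset-sum game* is given by pairs $P_1,Q_1,\dots,P_m,Q_m$ of natural numbers and a target $t$. In round $j$, an adversary picks an entry of $P_j$, and then the player picks an entry of $Q_j$. The player wins if the $2m$ picks sum to $t$. Deciding whether the player can force a win is PSPACE-complete [4, Lemma 2].

**Theorem 5.2** *With $K$ in unary, the decision problem is PSPACE-complete. Consequently, whether $K$ is unary or binary, it is not in NP unless NP = PSPACE.*

**Proof:** For membership, evaluate (1) and (2) depth first. The depth is $K$, and the numbers have polynomial length by Section 4.3.

For hardness, take a game whose numbers, including $t$, are at most $b$, where $b\ge1$. Put

$$n=m+1,\qquad W=2nb+1,\qquad d=2W^{2n},\qquad L=(n+3)d.$$

Create layers of nodes $N_0,\dots,N_n$. The end layers are $N_0=\{\alpha\}$ and $N_n=\{\omega\}$, and both nodes have label 0. For $1\le j\le m$, layer $N_j$ has two nodes, labelled with the entries of $P_j$. Write $y(h)$ for the label of node $h$. Give the $2n$ nodes distinct weights $w(h)\in\{W,W^2,\dots,W^{2n}\}$, and set $Q_0=\{0\}$.

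For each $0\le j\le m$, $g\in N_j$ and $x\in Q_j$, create a method of *stage* $j$. A run of it draws an arc $g\to h$, with $h$ uniform in $N_{j+1}$, and consumes

$$R=L+x+y(h)+w(h)-w(g).$$

Distinct weights differ by more than $b$, so the consumption reveals $h$. The value of the method is $E[R]$. Complete the lottery instance by setting

$$\bar r=nL+t+w(\omega)-w(\alpha),\qquad K=n,\qquad T=n(L+d),\qquad A=2^{n+2}T^2.$$

The construction takes polynomial time. Every consumption and every value is within $d$ of $L$, and $\bar r$ is within $d$ of $nL$.

Let $U$ be the sum of $R$ over all started runs, including an interrupted one. Call a history *exact* if $U=\bar r$.

*Step 1. A history is exact if and only if its arcs form a path from $\alpha$ to $\omega$ and its terms $x+y(h)$ sum to $t$.*

Fewer than $n$ runs give $U\le(n-1)(L+d)=nL-4d<\bar r$, and cannot form such a path. With $n$ runs, $U-\bar r$ is a combination of $1,W,\dots,W^{2n}$ with integer coefficients smaller than $W$ in absolute value. It vanishes exactly when all the coefficients do.

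The constant coefficient is $\sum(x+y(h))-t$. The others vanish exactly when one arc leaves $\alpha$, one enters $\omega$, and every other node is entered as often as it is left. In a layered graph this says that the arcs form a path.

*Step 2. Some blind strategy is always exact if and only if the player can force a win.*

Given a winning rule, run the stages in order. Start each arc where the previous one ended, treat the labels drawn as the adversary's picks, and choose $x$ by the rule. By Step 1, every history is exact.

Conversely, a strategy that is always exact runs each stage once. If it ever ran stage $j+1$ before stage $j$, the stage-$j$ arc would miss the start of the stage-$(j+1)$ arc with probability $\frac12$, contrary to Step 1. So it runs the stages in order, and chooses from $Q_j$ knowing only the first $j$ draws. Every sequence of adversary picks has positive probability, so these choices form a winning rule.

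*Step 3. If the player can force a win, then $z^*=\bar r$. Otherwise $z^*\le\bar r-2^{-n}$.*

Fix a blind strategy. Let $I$ be the value of the interrupted run, or 0 if there is none. Each run is chosen before its consumption is drawn, and its value is its mean consumption. Summing over the at most $n$ runs gives $E[U]=E[Z+I]$, that is,

$$E[Z]=E[U-I].$$

On an exact history, $U-I=\bar r$. On any other history, $U-I\le\bar r-1$. Without an interruption this holds because $U$ is an integer below $\bar r$. With an interruption it holds because

$$U-I\le n(L+d)-(L-d)=nL-2d\le\bar r-1.$$

Each possible sequence of arcs has probability at least $2^{-n}$, so the claim follows from Step 2.

Lemma 5.1 now gives $s^*\ge\bar r-2^{-n-2}$ if the player can force a win, and $s^*\le\bar r-2^{-n}$ otherwise. The threshold $\mathcal C=A-\bar r+2^{-n-1}$ separates the cases. ∎

## 6 Strategies without a Step Limit

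Both hardness results remain true when no step bound is given, because in neither construction can $n+1$ runs complete. For Theorem 5.1 this was shown in the proof. For Theorem 5.2 it follows from $(n+1)(L-d)=nL+2d>\bar r$.

The algorithm carries over when the resource itself limits the number of runs.

**Theorem 6.1** *If every run consumes at least one unit of resource, an optimal $\bar r$-bound strategy is optimal among all strategies.*

**Proof:** After $\bar r$ completed runs no resource remains. A further run would be interrupted, which is no better than halting. ∎

Einav and Fehling [3, Theorem 6.1] propose instead the bound $\lceil A/C_{\min}\rceil$, where $C_{\min}>0$ is the least deliberation cost. That bound is incorrect. In Section 4.2 it equals 4, yet five steps are strictly better than four. Costs already paid have no bearing on whether another run is worthwhile.

## 7 Related Work

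The model, the table indexed by steps, best cost and resource, and the use of success-or-failure methods to encode a packing problem are due to Einav and Fehling [3]. Theorem 4.1 is standard backward induction, as in Ross [6], applied directly to their most general model.

Shperberg et al. [7] and Sung et al. [9] prove NP-hardness for related problems of allocating planning effort, using success probabilities that are small multiples of knapsack values. Theirs are the closest arguments to ours, and that device is borrowed from them. Lemma 5.1 reduces its analysis to a union bound and allows repeated methods, random consumption and adaptive choices. The digit encoding in Theorem 5.1 follows Karp [5].

Conitzer and Sandholm [1] classify several other metareasoning problems. Shperberg et al. [8] prove PSPACE-hardness for deliberation scheduling with uncertain plan costs and individual deadlines. The present model has only one shared, known limit.

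Dean, Goemans and Vondrák [2] prove PSPACE-hardness for adaptive stochastic packing questions, including that of filling a knapsack exactly. Steps 1 and 2 of Theorem 5.2 adapt that idea to repeatable methods, starting from the games of Fearnley and Jurdziński [4], which build on Travers [10]. Step 3 uses the argument behind Wald's identity to turn exact filling into an objective that this model can express.

## 8 Summary and Future Work

One induction constructs optimal real-resource strategies in pseudopolynomial time, and one union bound shows that finding them is NP-hard. With a unary step bound, the decision problem is NP-complete for success-or-failure methods with fixed consumption, and PSPACE-complete in general.

We have not determined the exact complexity when $K$ is binary, or when consumptions are fixed but execution costs take many values. Conjecture 4.1 of [3], on methods that cost and consume nothing, is also not settled here.

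## References

[1] Conitzer, V. and T. Sandholm, Definition and Complexity of Some Basic Metareasoning Problems, *Proceedings IJCAI*, 2003. arXiv:cs/0307017.

[2] Dean, B.C., M.X. Goemans and J. Vondrák, Adaptivity and Approximation for Stochastic Packing Problems, *Proceedings SODA*, 2005.

[3] Einav, D. and M.R. Fehling, Computationally-Optimal Real-Resource Strategies for Independent, Uninterruptible Methods, *Proceedings UAI*, 1990. arXiv:1304.1090.

[4] Fearnley, J. and M. Jurdziński, Reachability in Two-Clock Timed Automata is PSPACE-complete, *Proceedings ICALP*, 2013. arXiv:1302.3109.

[5] Karp, R.M., Reducibility among Combinatorial Problems, in *Complexity of Computer Computations*, Plenum, 1972.

[6] Ross, S.M., *Introduction to Stochastic Dynamic Programming*, Academic Press, 1983.

[7] Shperberg, S.S., A. Coles, B. Cserna, E. Karpas, W. Ruml and S.E. Shimony, Allocating Planning Effort When Actions Expire, *Proceedings AAAI*, 2019.

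[8] Shperberg, S.S. et al., Trading Plan Cost for Timeliness in Situated Temporal Planning, *Proceedings IJCAI*, 2020.

[9] Sung, Y., S.S. Shperberg, Q. Wang and P. Stone, Effort Allocation for Deadline-Aware Task and Motion Planning: A Metareasoning Approach, arXiv:2410.05828, 2024.

[10] Travers, S., The Complexity of Membership Problems for Circuits over Sets of Integers, *Theoretical Computer Science* 369, pp. 211–229, 2006.
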